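# NUMERICAL STRUCTURE OF THE DUAL HESSIAN: SHARP FROBENIUS BOUNDS THAT ARE UNIFORM IN THE BARRIER PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klintberg and Gros bounded the Frobenius norm of the off-band part of the dual Hessian for multiagent control problems with nondelayed couplings. Their bound involves condition numbers that can diverge as the barrier parameter tends to zero. We remove this dependence. Let $W$ be the contribution of an agent with $m$ states and $N$ stages. The blocks of $W$ more than $M$ stages from the diagonal have squared Frobenius norm at most $m(N-1)\|W\|_2^2/(2(M+1))$, and the constant is optimal.

For time-invariant dynamics and inequality matrices, and cost Hessians of bounded condition number, we find the exact asymptotics. After division by $N\|W\|_2^2$, the worst case over horizons, costs, right-hand sides, couplings, dual variables, and barrier parameters is $r/(2M)+O(M^{-2}\log M)$. Here $r\in\{0,\dots,m\}$ is computed by one matroid intersection on $m+2$ stages. If $r=0$, the decay is uniformly exponential. Under the same assumptions we construct a banded plus low-rank approximation whose relative error bound is independent of the barrier parameter.

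**Key words.** dual decomposition, dual Hessian, barrier method, banded approximation, Tutte's linking theorem

**AMS subject classifications.** 49M15, 49M27, 65F50, 90C51, 05B35

## 1. Introduction

When dynamical systems share resources, dualizing the shared constraints lets each system solve its own control problem. Newton's method can then coordinate the systems [7, 12], but the dual Hessian is in general dense.

Klintberg and Gros [9] proposed to keep only a band of this matrix. Their main result [9, Lemma 3.6] bounds the Frobenius norm of the discarded part, using the theorem of Demko, Moss, and Smith [4] on inverses of banded matrices. The rate depends on the condition numbers of certain Schur complements. With a logarithmic barrier these can diverge, and the corresponding bound [9, Corollary 4.2] then gives no information. The authors point this out, and report that they nevertheless observed decay for all barrier parameters.

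Exponential decay of sensitivities has since been proved for nonlinear dynamic programs [11, 19] and for programs on graphs [17]. Shin, Tan, and Anitescu [18] sharpened the bounds for banded pseudoinverses and saddle point matrices. These results also rest on bounds for singular values, or on uniform regularity conditions that include a bounded Hessian. The barrier terms destroy such bounds.

In this paper, we determine how much structure survives for arbitrary barrier weights.

1. For every problem in the class of [9], we give a Frobenius bound with no condition number and with the optimal constant. When the condition number is prescribed, we find the worst case for long horizons within a factor of 7 (Theorem 3.3 and Proposition 3.4).
2. For a time-invariant agent with a cost Hessian of bounded condition number, we show that the worst case is governed by an integer $r$, its *persistent order*. The normalized squared error is asymptotic to $r/(2M)$ if $r>0$, and exponentially small if $r=0$ (Theorem 4.10). The upper bounds require no independence of the active constraints. The lower bounds allow the couplings to vary with the stage.
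3. For rational data, $r$ is computable in polynomial time (Proposition 4.6). For the agents in item 2, it also bounds the rank that must be added to a banded matrix to obtain a uniformly accurate quasi-Newton matrix (Theorem 4.11).

Several ingredients are classical. Low off-diagonal rank is basic in time-varying systems theory [5], and Frobenius norms of off-diagonal corners appear in [2]. For Toeplitz matrices, our counting argument becomes the formula for the Hilbert–Schmidt norm of a Hankel operator [16]. Bounds on weighted projections that hold for all diagonal weights are known [20], though their constants depend on the whole matrix. The condition $r=0$ is controllability in the sense of Willems [22], imposed for every active set. It is also a kernel splitting condition of the kind used in robust subspace correction [10], and Bhattacharjee [1] shows that, with several penalties, all joint kernels must split. The step that gives the exact constant for every $r$ is an application of Tutte's linking theorem [21].

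Section 2 states the problem, and section 3 proves the general bounds. Section 4 treats inequality constraints and the quasi-Newton method. Section 5 gives examples, and section 6 concludes.

### 1.1. Notation and terminology

Vectors and matrices are partitioned by stages, and distances are counted in stages. A matrix $A$ has bandwidth $M$ if its blocks $A_{i,j}$ vanish for $|i-j|>M$. We write $[A]_M^C$ for $A$ with the blocks $|i-j|\le M$ set to zero. For $p\times p$ blocks, Frobenius bounds on $[A]_M^C$ also apply to the entries outside the scalar band of half-width $p(M+1)-1$.

For $L\ge1$ and $1\le i\le N-L$, the *corner* $A^{(i,L)}$ is the submatrix with row stages $\ge i+L$ and column stages $\le i$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$ and continued by zeros. The condition number is denoted by $\kappa$, and $0^0=1$.

For a subspace $\mathcal V$ and a matrix $\Phi\succ0$, put $\Pi(\mathcal V,\Phi)=VV^T$, where the columns of $V$ are a basis of $\mathcal V$ with $V^T\Phi V=I$. This matrix does not depend on the basis, and it is additive over $\Phi$-orthogonal sums of subspaces.

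## 2. Problem formulation

There are $P$ agents with variables $z_k=(z_{k,1},\dots,z_{k,N})$, and the problem is

$$
\begin{aligned}
\min_z\quad&\sum_{k=1}^P f_k(z_k),\qquad f_k(z_k)=\sum_{i=1}^N f_{k,i}(z_{k,i}),\\
\text{s.t.}\quad&\sum_{k=1}^P F_kz_k=e,\\
&C_{k,i}z_{k,i}+D_{k,i+1}z_{k,i+1}=c_{k,i},\qquad 1\le i<N,\quad 1\le k\le P.
\end{aligned}\tag{2.1}
$$

Here $F_k$ is block diagonal, its blocks $F_{k,i}$ have $p$ rows, and $C_{k,i},D_{k,i}$ have $m$ rows. We also allow local equations that involve a single stage, such as initial conditions. All local equations of agent $k$ are collected as $C_kz_k=c_k$. The elements of $\mathcal V_k=\ker C_k$ are called *trajectories*.

*Assumption 2.1.* Each $f_k$ is twice continuously differentiable with a positive definite Hessian, and each $C_k$ has full row rank. The subproblem minima below are attained at the dual variables considered.

The bounds do not require independent coupling constraints. In our examples, independence can be arranged by adding an agent that contributes an arbitrarily small multiple of the identity to the dual Hessian. This leaves the off-band part unchanged.

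## 3. Dual decomposition

With the sign convention of [9], the dual function is

$$
d(\lambda)=\lambda^Te-\sum_{k=1}^P\ \min_{C_kz_k=c_k}\bigl(f_k(z_k)+\lambda^TF_kz_k\bigr).
$$

Let $H_k$ be the block diagonal Hessian of $f_k$ at the minimizer, and let $\Lambda_k=C_kH_k^{-1}C_k^T$. Differentiating the optimality conditions gives [9, Proposition 3.1]

$$
\nabla^2d(\lambda)=\sum_{k=1}^PW_k,\qquad W_k=F_k\,\Pi(\mathcal V_k,H_k)\,F_k^T=F_kH_k^{-1}F_k^T-R_k,\tag{3.1}
$$

where $R_k=F_kH_k^{-1}C_k^T\Lambda_k^{-1}C_kH_k^{-1}F_k^T$. Both $W_k$ and $R_k$ are positive semidefinite, so

$$
\max\{\|W_k\|_2,\|R_k\|_2\}\le\max_i\|F_{k,i}H_{k,i}^{-1}F_{k,i}^T\|_2.\tag{3.2}
$$

### 3.1. Numerical structure of the dual Hessian

We begin with two properties of the corners that do not depend on conditioning.

**Proposition 3.1.** *Every corner of $W_k$ has rank at most $m$ and spectral norm at most $\frac12\min\{\|W_k\|_2,\|R_k\|_2\}$.*

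*Proof.* Fix $i<N$. The trajectories with $C_{k,i}z_i=0$ form a subspace of codimension at most $m$ in $\mathcal V_k$. They also satisfy $D_{k,i+1}z_{i+1}=0$. This subspace is therefore the $H_k$-orthogonal sum of the trajectories supported on stages $\le i$ and those supported on stages $>i$. Neither summand contributes to $W_k^{(i,L)}$, which proves the rank bound.

If $A\succeq0$, then $A-\frac12\|A\|_2I$ has norm at most $\frac12\|A\|_2$ and the same corners as $A$. Apply this to $W_k$ and $R_k$, whose corners differ only in sign. ∎

**Proposition 3.2.** *For symmetric $A$ and $1\le L\le M+1$,*

$$
\|[A]_M^C\|_F^2\le\frac{2}{M+2-L}\sum_{i=1}^{N-L}\|A^{(i,L)}\|_F^2.\tag{3.3}
$$

*Proof.* A block at distance $t\ge M+1$ below the diagonal belongs to exactly $t-L+1\ge M+2-L$ of the corners. ∎

To include information on conditioning when it is available, define

$$
q_k=\frac{\sqrt{\kappa(\Lambda_k)}-1}{\sqrt{\kappa(\Lambda_k)}+1},\qquad \psi_M(q)=\max_{0\le s\le q}(1-s^2)s^{2M}.
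$$

The maximum is attained at $s^2=\min\{q^2,M/(M+1)\}$. The following is the main result of this section.

**Theorem 3.3.** *Under Assumption 2.1, for every $M\ge0$,*

$$
\|[\nabla^2d(\lambda)]_M^C\|_F\le\sqrt{\frac{m(N-1)}{2(M+1)}}\ \sum_{k=1}^P\min\{\|W_k\|_2,\|R_k\|_2\},\tag{3.4}
$$

$$
\|[\nabla^2d(\lambda)]_M^C\|_F\le\sum_{k=1}^P\|R_k\|_2\sqrt{22\,m(N-1)\,\psi_M(q_k)}.\tag{3.5}
$$

*Proof.* By the triangle inequality it suffices to treat one agent, and we drop $k$. Proposition 3.1 and (3.3) with $L=1$ give (3.4).

For (3.5) we use polynomial approximation, as in [4]. Let $A=CH^{-1/2}$ and $\tilde F=FH^{-1/2}$. Then $Q=A^T\Lambda^{-1}A$ is an orthogonal projector, and $R=\tilde FQ\tilde F^T$. A scaled Chebyshev polynomial $\pi$ of degree at most $L-1$ satisfies $\pi(0)=1$ and $|\pi|\le2q^{L-1}$ on the spectrum of $\Lambda$. We have

$$
R=\tilde F\bigl(I-\pi(A^TA)\bigr)\tilde F^T+\tilde FQ\,\pi(A^TA)\,Q\tilde F^T.
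$$

The first term has bandwidth $L-1$, since $A^TA$ is block tridiagonal. The second has norm at most $2q^{L-1}\|R\|_2$. With $t=M+2-L$, the rank bound and (3.3) yield

$$
\|[W]_M^C\|_F^2\le8m(N-1)\|R\|_2^2\,\frac{q^{2(M+1-t)}}{t},\qquad1\le t\le M+1.
$$

If $q^2\le M/(M+1)$, take $t=\lfloor1/(1-q^2)\rfloor$. Then $x=q^2$ lies in $[1-1/t,\,1-1/(t+1)]$, where $tx^{t-1}(1-x)$ is decreasing. Hence

$$
tx^{t-1}(1-x)\ge\bigl(t/(t+1)\bigr)^t\ge\exp(-1),
$$

and (3.5) follows because $8\exp(1)<22$. If $q^2>M/(M+1)$, then $\psi_M(q)\ge\exp(-1)/(M+1)$, and (3.5) follows from (3.4). ∎

Since $\|R_k\|_2\le\|F_kH_k^{-1}C_k^T\|_F^2\|\Lambda_k^{-1}\|_2$, the factor $\|R_k\|_2\sqrt{m(N-1)}$ is at most the prefactor in [9, Lemma 3.6]. For bounded stage data it is $O(N^{1/2})$ by (3.2), whereas the earlier prefactor can grow like $N^{3/2}$. The larger gain is that (3.4) does not deteriorate as $\kappa(\Lambda_k)\to\infty$.

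### 3.2. Sharpness of the bounds

**Proposition 3.4.** *Fix $m\ge1$ and $M\ge0$.*

1. *If $M+1$ divides $N-1$, the ratio of the two sides of (3.4) can be arbitrarily close to one.*
2. *For every $q\in[0,1)$ there are time-invariant data with $P=1$, $\|R_1\|_2=1$, and $q_1\le q$ such that*

$$
\liminf_{N\to\infty}\frac{\|[\nabla^2d]_M^C\|_F^2}{m(N-1)}\ge\frac12\psi_M(q).
$$

*Proof.* Take one agent with $F=H=I$, $m=1$, and $z_i=(x_i,u_i)\in\mathbb R^2$. Then $W$ and $R$ are complementary orthogonal projectors. Direct sums give general $m$.

For part 1, split the horizon into $J=(N-1)/(M+1)$ intervals $[a,b]$ with $b-a=M+1$, consecutive intervals sharing an endpoint. On each interval, use the $M+1$ dynamic equations to make $(u_a,x_{a+1},\dots,x_b)$ proportional to $v=(1,\delta,\dots,\delta,1)$, where $\delta>0$. Different intervals use different variables, so $W$ is a direct sum of an identity matrix and $J$ copies of $vv^T/(v^Tv)$. Thus $\|[W]_M^C\|_F^2=2J/(2+M\delta^2)^2$, which tends to $J/2$ as $\delta\to0$.

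For part 2, let $s\le q$, and take $C_i=a^T$ and $D_i=b^T$ with

$$
a=\tfrac12(1-s,\ 1+s)^T,\qquad b=\tfrac12(1-s,\ -1-s)^T.
$$

Then $\Lambda=\operatorname{tridiag}(-s,1+s^2,-s)$, so $q_1\le s$. By the Neumann series, $(\Lambda^{-1})_{i,j}\to s^{|i-j|}/(1-s^2)$ when $j-i$ is fixed and the distance to both ends tends to infinity. For $j>i$ this gives

$$
R_{i,j}\to\frac{s^{j-i-1}}{1-s^2}(a+sb)(b+sa)^T.
$$

The limit has Frobenius norm $\frac12(1-s^2)s^{j-i-1}$. Sum the squares over the distances greater than $M$, on both sides of the diagonal. Fatou's lemma gives the lower bound $\frac12(1-s^2)s^{2M}$, and we maximize over $s$. ∎

For long horizons, (3.5) is therefore optimal within the factor $\sqrt{44}<7$. The first example also shows that no counterpart of (3.4) in the spectral norm can tend to zero with $M$.

## 4. Extension to inequality constrained problems

We now add local inequalities $G_kz_k\le h_k$ to (2.1). The matrix $G_k$ is block diagonal with blocks $G_{k,i}$, and each local problem is assumed to be strictly feasible.

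### 4.1. Dual decomposition using the relaxed dual function

Following [12, 9], add $-\tau\sum_j\log(s_k)_j$ to each subproblem, where $s_k=h_k-G_kz_k$ and $\tau>0$. The resulting dual function $d(\lambda,\tau)$ has the Hessian [9, Proposition 4.1]

$$
\nabla^2d(\lambda,\tau)=\sum_kW_k,\qquad W_k=F_k\,\Pi(\mathcal V_k,\Phi_k)\,F_k^T,\qquad\Phi_k=H_k+G_k^T\Sigma_kG_k,
$$

with $\Sigma_k=\tau\operatorname{diag}(s_k)^{-2}$.

**Corollary 4.1.** *For every $\lambda$ and $\tau>0$, Theorem 3.3 holds with $\Phi_k$ in place of $H_k$. In particular,*

$$
\|[\nabla^2d(\lambda,\tau)]_M^C\|_F\le\sqrt{\frac{m(N-1)}{2(M+1)}}\ \sum_{k=1}^P\max_i\|F_{k,i}H_{k,i}^{-1}F_{k,i}^T\|_2.
$$

*Proof.* The proof of Theorem 3.3 uses only that $H_k$ is block diagonal and positive definite. Now apply (3.2) and $\Phi_k\succeq H_k$. ∎

For lower bounds we need a standard limit.

**Proposition 4.2.** *Let $f_k$ be quadratic. Suppose that, at the solution of the subproblem without barrier, the active rows of $G_k$ are linearly independent on $\mathcal V_k$ and have positive multipliers. Let $\mathcal V_*\subset\mathcal V_k$ be the subspace on which they vanish. Then $\Pi(\mathcal V_k,\Phi_k)\to\Pi(\mathcal V_*,H_k)$ as $\tau\to0$.*

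*Proof.* The barrier solution is $O(\tau)$-suboptimal [3, section 11.2], so it converges by strong convexity. On inactive rows, $y_j=\tau/s_j$ and $\Sigma_{jj}$ tend to zero. By stationarity and independence, the remaining $y_j$ tend to the positive multipliers, so on these rows $\Sigma_{jj}=y_j^2/\tau\to\infty$. Finally, $\Pi(\mathcal V_k,\Phi_k)v$ minimizes $\frac12z^T\Phi_kz-v^Tz$ over $\mathcal V_k$. These quadratic penalty minimizers converge to the minimizer of $\frac12z^TH_kz-v^Tz$ over $\mathcal V_*$. ∎

### 4.2. The persistent order

The rest of section 4 uses one more assumption.

*Assumption 4.3.* For each agent, the matrices $C_{k,i},D_{k,i},G_{k,i}$ do not depend on $i$, and single-stage equations occur only at the first and last stages. Moreover, $\kappa(H_k)\le\chi$ for a fixed $\chi\ge1$.

Costs, right-hand sides, and couplings may still vary with the stage, and no bound on $\Sigma_k$ is assumed.

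Consider one agent, with matrices $\mathsf C,\mathsf D,\mathsf G$. For a window of stages $I=[a,b]$, let $\mathcal V_I$ be the space of solutions of $\mathsf Cz_i+\mathsf Dz_{i+1}=0$, $a\le i<b$. Let $\Omega_I$ index the inequality rows at the interior stages $a<i<b$, regarded as linear functionals on $\mathcal V_I$. For a set $S$ of rows, let $\mathcal V_I(S)$ be the subspace on which they vanish, and put

$$
\mathcal A_I(S)=\{z\in\mathcal V_I(S):z_a=0\},\qquad\mathcal B_I(S)=\{z\in\mathcal V_I(S):z_b=0\}.
$$

**Definition 4.4.** For $\ell=b-a\ge1$, let

$$
r(\ell)=\max_{S\subset\Omega_I}\ \dim\frac{\mathcal V_I(S)}{\mathcal A_I(S)+\mathcal B_I(S)}.\tag{4.1}
$$

The *persistent order* of the agent is $r=r(m+1)$.

A functional on $\mathcal V_I(S)$ vanishes on the denominator exactly when it is a function of $z_a$ and also a function of $z_b$. Thus $r(\ell)$ is the largest number of independent quantities that an active set can force to be shared by two stages at distance $\ell$.

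We use Tutte's theorem in the following form, where $\operatorname{rk}$ denotes the dimension of the span.

**Lemma 4.5.** *For finite indexed families $X,Y,\Omega$ of vectors,*

$$
\begin{aligned}
&\max_{S\subset\Omega}\bigl[\operatorname{rk}(X\cup S)+\operatorname{rk}(Y\cup S)-\operatorname{rk}(X\cup Y\cup S)-\operatorname{rk}S\bigr]\\
&\qquad=\min_{S\sqcup T=\Omega}\bigl[\operatorname{rk}(X\cup S)+\operatorname{rk}(Y\cup T)-\operatorname{rk}(X\cup Y\cup\Omega)\bigr].
\end{aligned}
$$

*For rational vectors, the common value is computable in polynomial time.*

*Proof.* The equality is Tutte's linking theorem; see [21] or [14, section 8.5]. Let $j$ be the largest size of a subset of $\Omega$ that is independent both modulo $X$ and modulo $Y$. By Edmonds's matroid intersection theorem [6], the minimum equals $j+\operatorname{rk}X+\operatorname{rk}Y-\operatorname{rk}(X\cup Y\cup\Omega)$, and his algorithm computes $j$ in polynomial time. ∎

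**Proposition 4.6.** *For every window $I=[a,b]$ with $b-a=\ell\ge1$,*

$$
r(\ell)=\min_{S\sqcup T=\Omega_I}\ \dim\frac{\mathcal V_I}{\mathcal A_I(S)+\mathcal B_I(T)}.\tag{4.2}
$$

*The sequence $r(\ell)$ is nonincreasing, lies in $\{0,\dots,m\}$, and equals $r$ for all $\ell\ge m+1$. For rational data, $r$ is computable in polynomial time.*

*Proof.* Apply Lemma 4.5 in the dual space of $\mathcal V_I$, taking for $X$ and $Y$ the coordinates of $z_a$ and $z_b$. Passing to annihilators turns its two sides into (4.1) and (4.2). This also proves the last assertion.

If $z\in\mathcal V_I(S)$ and $\mathsf Cz_a=0$, then $(z_a,0,\dots,0)\in\mathcal B_I(S)$, and the remainder of $z$ lies in $\mathcal A_I(S)$. Hence $r(\ell)\le m$.

We claim that $r(\ell)$ is convex in $\ell$. Let $v_\ell=\dim\mathcal V_I$, and let $w_\ell$ be the dimension of $\mathcal W_I=\{z\in\mathcal V_I(\Omega_I):z_a=z_b=0\}$. By (4.2),

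$$
r(\ell)=v_\ell+w_\ell-u_\ell,\qquad u_\ell=\max_{S\sqcup T=\Omega_I}\bigl(\dim\mathcal A_I(S)+\dim\mathcal B_I(T)\bigr).
$$

For $\ell\ge2$, consider $I=[0,\ell+1]$, $I'=[1,\ell]$, $I^-=[0,\ell]$, and $I^+=[1,\ell+1]$.

The space $\mathcal V_I$ is the kernel of the map $\mathcal V_{I^-}\times\mathcal V_{I^+}\to\mathcal V_{I'}$ that subtracts restrictions. Thus $v_{\ell+1}+v_{\ell-1}\ge2v_\ell$. After extension by zero, $\mathcal W_{I^-}$ and $\mathcal W_{I^+}$ are subspaces of $\mathcal W_I$ with intersection $\mathcal W_{I'}$. Thus $w_{\ell+1}+w_{\ell-1}\ge2w_\ell$.

Next, take maximizing partitions $(S,T)$ for $I$ and $(S',T')$ for $I'$. Add the rows of stage 1 to $S'$ and those of stage $\ell$ to $T'$. They are redundant there, and both pairs now partition $\Omega_I$. Extending $z'$ by $z'_0=0$, define the map

$$
\mathcal A_I(S)\times\mathcal A_{I'}(S')\to\mathcal A_{I^-}(S\cap S'),\qquad(z,z')\mapsto z|_{I^-}-z'.
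$$

A pair in its kernel is determined by $z|_{I^+}$, which belongs to $\mathcal A_{I^+}(S\cup S')$. This argument and its mirror image give

$$
\begin{aligned}
\dim\mathcal A_I(S)+\dim\mathcal A_{I'}(S')&\le\dim\mathcal A_{I^-}(S\cap S')+\dim\mathcal A_{I^+}(S\cup S'),\\
\dim\mathcal B_I(T)+\dim\mathcal B_{I'}(T')&\le\dim\mathcal B_{I^-}(T\cup T')+\dim\mathcal B_{I^+}(T\cap T').
\end{aligned}
$$

Apart from redundant rows at an endpoint, $(S\cap S',T\cup T')$ partitions $\Omega_{I^-}$, and $(S\cup S',T\cap T')$ partitions $\Omega_{I^+}$. Adding the inequalities gives $u_{\ell+1}+u_{\ell-1}\le2u_\ell$, which proves the claim.

A bounded convex sequence is nonincreasing. If $r(\ell)>r(\ell+1)$ for some $\ell\ge m+1$, convexity forces a drop of at least one at each earlier step. This would give $r(1)\ge m+1$, a contradiction. ∎

### 4.3. Numerical structure of the relaxed dual Hessian

Formula (4.2) replaces the maximum over active sets by a single partition of the rows. We will use that one partition for all barrier weights.

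Let $\mathcal V$ be any subspace defined by equations that each involve one stage or two consecutive stages. Give it the inner product $\langle z,w\rangle=z^T\Phi w$, with $\Phi\succ0$ block diagonal, and the norm $\|\cdot\|_\Phi$. Orthogonality, adjoints, and singular values on $\mathcal V$ refer to this inner product. For $\Pi=\Pi(\mathcal V,\Phi)$ we have

$$
\langle\Pi v,z\rangle=v^Tz,\qquad z\in\mathcal V.\tag{4.3}
$$

Let $\mathcal N_i^-$ and $\mathcal N_i^+$ consist of the elements supported on stages $<i$ and $>i$, respectively. Their orthogonal sum is $\{z\in\mathcal V:z_i=0\}$. Let $\mathcal X_i$ be the orthogonal complement of this sum, and let $E_i$ be the orthogonal projector onto $\mathcal X_i$.

**Proposition 4.7.**

1. *If $u\perp\mathcal N_j^+$ and $v\perp\mathcal N_j^-$, then $\langle v,u\rangle=\langle v,E_ju\rangle$. In particular, $E_tE_i=E_tE_jE_i$ for $i\le j\le t$.*
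2. *Let $z\in\mathcal X_i$ and $\gamma\ge1$. If some $z'\in\mathcal V$ satisfies $z'_i=z_i$, $z'_j=0$, and $\|z'\|_\Phi^2\le\gamma\|z\|_\Phi^2$, then $\|E_jz\|_\Phi^2\le(1-1/\gamma)\|z\|_\Phi^2$.*

*Proof.* Part 1 follows from $\mathcal V=\mathcal N_j^-\oplus\mathcal X_j\oplus\mathcal N_j^+$, together with $\mathcal X_i\perp\mathcal N_j^+$ and $\mathcal X_t\perp\mathcal N_j^-$. In part 2 we have $z\perp z-z'$ and $E_jz'=0$. Hence

$$
\|z\|_\Phi^2=\langle(I-E_j)z,z'\rangle\le\sqrt\gamma\,\|(I-E_j)z\|_\Phi\|z\|_\Phi,
$$

and the Pythagorean theorem finishes the proof. ∎

**Lemma 4.8.** *For an agent satisfying Assumption 4.3, there is $\theta\in(0,1)$, depending only on $\mathsf C,\mathsf D,\mathsf G,\chi$, such that*

$$
\sigma_{r+1}(E_{i+L}E_i)\le\eta_L:=\theta^{\lfloor L/(m+1)\rfloor}
$$

*for all $N$, all $1\le i\le N-L$, and all nonnegative diagonal $\Sigma$.*

*Proof.* Put $\ell=m+1$ and $I=[i,i+\ell]$, and let $(S,T)$ attain the minimum in (4.2). The subspace $\mathcal U=\mathcal A_I(S)+\mathcal B_I(T)$ has codimension $r$ in $\mathcal V_I$. Fix a linear map $z\mapsto z'$ from $\mathcal U$ to $\mathcal B_I(T)$ such that $z-z'\in\mathcal A_I(S)$. Let $c>1$ bound its Euclidean norm. By time invariance, the same map serves for every $i$.

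Let $z\in\mathcal X_i$ have its restriction to $I$ in $\mathcal U$. Such vectors form a subspace of codimension at most $r$ in $\mathcal X_i$. Since $z'_i=z_i$ and $z'_{i+\ell}=0$, we can extend $z'$ to a trajectory that equals $z$ before $I$ and zero after $I$.

Each entry of $Gz'$ is either zero or the corresponding entry of $Gz$. Consequently,

$$
(Gz')^T\Sigma\,Gz'\le(Gz)^T\Sigma\,Gz
$$

for every nonnegative diagonal $\Sigma$. Also $z'^THz'\le c^2\chi\,z^THz$. Proposition 4.7 and the min–max principle now give

$$
\sigma_{r+1}(E_{i+\ell}E_i)\le\vartheta:=\sqrt{1-1/(c^2\chi)}.
$$

The operator $E_{i+L}E_i$ is a product of $\lfloor L/\ell\rfloor$ such factors and a contraction. The product of the $r+1$ largest singular values is submultiplicative [8, Theorem 3.3.4], and it is at most $\vartheta$ for each of these factors. Therefore $\sigma_{r+1}(E_{i+L}E_i)^{r+1}\le\vartheta^{\lfloor L/\ell\rfloor}$. Take $\theta=\vartheta^{1/(r+1)}$. ∎

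We next construct problems in which $r$ directions do not decay. Call the dynamics *controllable* if there is $g_0\ge1$ such that every element of every $\mathcal V_{[a,b]}$, $a\le b$, extends to an element of $\mathcal V_{[a-g_0,b+g_0]}$ that vanishes at both ends. For $x_{i+1}=Ax_i+Bu_i$ with $(A,B)$ controllable, one can take $g_0=m+1$.

**Proposition 4.9.** *Let $r\ge1$, and consider either of the following cases:*

- *(a) $N=M+2$, $J=1$, and $\delta=0$;*
- *(b) the dynamics are controllable, $g\ge g_0$ is an integer, $J=\lfloor N/(M+1+g)\rfloor\ge1$, and $\delta=\theta_0^{\lfloor g/g_0\rfloor}$, for a constant $\theta_0<1$ determined by the dynamics.*

*There are a quadratic cost with $H=I$, right-hand sides, and couplings with $p=r$ such that, at $\lambda=0$, the agent's contribution $W$ tends to a limit $W_*$ as $\tau\to0$. For certain stages $a_1<b_1<\dots<a_J<b_J$ with $b_s-a_s=M+1$, the four blocks of $W_*$ indexed by $\{a_s,b_s\}\times\{a_t,b_t\}$ equal a common matrix $\Gamma_{s,t}$, and all other blocks vanish. Moreover,*

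$$
\Gamma\succ0,\qquad\Gamma_{s,s}=I_r,\qquad\|\Gamma\|_2\le\frac{1+\delta}{1-\delta}.
$$

*Proof.* Impose no single-stage equations. Take $a_1=1$ and, in case (b), $a_{s+1}=b_s+g$. In each window $I_s=[a_s,b_s]$, choose a set $S_s$ attaining the maximum in (4.1). Discarding redundant rows, we may assume that $S_s$ is independent on $\mathcal V_{I_s}$.

In case (b), any element of $\mathcal V_{I_s}$ extends to a trajectory that vanishes on the other windows. In both cases, therefore, restriction maps $\mathcal V$ onto $\prod_s\mathcal V_{I_s}$. So the chosen rows are independent on $\mathcal V$, and their common kernel $\mathcal V_*$ is mapped onto $\prod_s\mathcal V_{I_s}(S_s)$.

Take homogeneous dynamics. Put $h_j=0$ on the chosen rows $G_j$ and $h_j=1$ on all others, and let

$$
f(z)=\tfrac12z^Tz-\sum_{j\text{ chosen}}G_jz.
$$

At $\lambda=0$ the subproblem without barrier has the solution $z=0$, with multipliers equal to one on the chosen rows. Proposition 4.2 gives $W\to W_*=F\Pi_*F^T$, where $\Pi_*=\Pi(\mathcal V_*,I)$.

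Since $r(M+1)\ge r$, there are matrices $F_{a_s},F_{b_s}$ with $r$ rows such that $F_{a_s}z_{a_s}=F_{b_s}z_{b_s}$ on $\mathcal V_{I_s}(S_s)$, and this common map has rank $r$. Set all other blocks of $F$ to zero. Then $W_*$ has the stated form, and surjectivity gives $\Gamma\succ0$. Multiplying each pair $F_{a_s},F_{b_s}$ by a common invertible matrix, we arrange $\Gamma_{s,s}=I_r$.

It remains to bound $\Gamma$ in case (b), and we work in $\mathcal V_*$. No row is chosen on $[b_s,a_{s+1}]$. Within this interval, a fixed linear map steers any $z_i$ to zero in $g_0$ stages. By Proposition 4.7, $\|E_{i+g_0}E_i\|\le\theta_0<1$ there, and so $\|E_{a_{s+1}}E_{b_s}\|\le\delta$. By (4.3), the columns of $\Pi_*F^T$ at stage $i\in\{a_s,b_s\}$ are orthonormal and lie in $\mathcal X_i$. Hence, for $s<t$,

$$
\|\Gamma_{s,t}\|_2\le\|E_{a_t}E_{b_s}\|\le\delta^{t-s}.
$$

Summing over the block diagonals gives the bound. ∎

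We can now state the main result. For several agents, let $r_k$ be their persistent orders, and define $\eta_L$ using the largest of their constants $\theta$.

**Theorem 4.10.** *Let Assumptions 2.1 and 4.3 hold.*

1. *For all $N$, $\lambda$, $\tau>0$, and $1\le L\le M+1$,*

$$
\|[\nabla^2d(\lambda,\tau)]_M^C\|_F\le\sum_{k=1}^P\|W_k\|_2\sqrt{\frac{(N-1)(r_k+4m\eta_L^2)}{2(M+2-L)}}.\tag{4.4}
$$

2. *Fix $\chi$ and the matrices $\mathsf C,\mathsf D,\mathsf G$ of one agent. Let $\mathcal T_N(M)$ be the supremum of $\|[W]_M^C\|_F^2/(N\|W\|_2^2)$ over its remaining data and over $\lambda,\tau$, with $W\ne0$. Put $\mathcal T(M)=\sup_N\mathcal T_N(M)$. Then*

$$
\frac{r}{2(M+2)}\le\mathcal T(M)\le\frac r{2M}+O\!\left(\frac{\log M}{M^2}\right).\tag{4.5}
$$

*If $r=0$, then $\mathcal T(M)\le2m\,\theta^{2\lfloor(M+1)/(m+1)\rfloor}$.*

3. *If the dynamics are controllable, the same constant is attained on long horizons:*

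$$
\lim_{M\to\infty}\ M\liminf_{N\to\infty}\mathcal T_N(M)=\frac r2.
$$

*Proof.* For one agent, regard $Z=\Pi F^T$ as a map into $\mathcal V$. By (4.3), $W=Z^*Z$. Let $Z_-$ and $Z_+$ be the parts of $Z$ belonging to stages $\le i$ and $\ge i+L$. Their ranges are orthogonal to $\mathcal N_i^+$ and $\mathcal N_{i+L}^-$, respectively. Two applications of Proposition 4.7 give

$$
W^{(i,L)}=Z_+^*E_{i+L}E_iZ_-.
$$

Thus $\sigma_{r+1}(W^{(i,L)})\le\eta_L\|W\|_2$ by Lemma 4.8. Together with Proposition 3.1, this yields

$$
\|W^{(i,L)}\|_F^2\le\bigl(r/4+m\eta_L^2\bigr)\|W\|_2^2.
$$

Now (3.3) and the triangle inequality prove (4.4).

For the upper bound in (4.5), choose $L=O(\log M)$ with $\eta_L^2\le1/M$. When $r=0$, choose $L=M+1$ instead.

For $r\ge1$, the limit in Proposition 4.9 satisfies $\|[W_*]_M^C\|_F^2\ge2rJ$ and $\|W_*\|_2=2\|\Gamma\|_2$. Hence

$$
\mathcal T_N(M)\ge\frac{rJ}{2N}\left(\frac{1-\delta}{1+\delta}\right)^2.
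$$

Case (a) gives the lower bound in (4.5). Case (b) with $g=\lceil\sqrt M\,\rceil$, combined with the upper bound, gives part 3. ∎

The proof also settles when individual blocks decay uniformly over these data. If $r=0$, each block at distance $L$ has norm at most $\eta_L\|W\|_2$. If $r>0$, then at every positive distance there are problems in which a block has norm arbitrarily close to $\|W\|_2/2$.

### 4.4. A distributed quasi-Newton strategy

A quasi-Newton method needs a positive definite approximation with a small relative error. We obtain one by separating $r$ directions roughly every $M$ stages. The Gram matrix estimate in the proof is a crude form of a variance bound for Markov chains [15].

**Theorem 4.11.** *Let Assumptions 2.1 and 4.3 hold, let $\eta_L\le1/6$, and let $M\ge2L$. For all $N$, $\lambda$, and $\tau>0$, there are matrices $B,K\succeq0$ such that $B$ has bandwidth $M$,*

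$$
\operatorname{rank}K\le\frac{N}{M+2-L}\sum_{k=1}^Pr_k,
$$

*and, with $\varepsilon=4\eta_L$,*

$$
(1-\varepsilon)\nabla^2d(\lambda,\tau)\preceq B+K\preceq(1+\varepsilon)\nabla^2d(\lambda,\tau).\tag{4.6}
$$

*Conversely, take the single agent of Proposition 4.9(b) with $g=g_0$, and fix $\varepsilon<1$. For all sufficiently small $\tau$, any $B,K\succeq0$ that satisfy (4.6), with $B$ of bandwidth $M$, have $\operatorname{rank}K\ge r\lfloor N/(M+1+g_0)\rfloor$.*

*Proof.* It suffices to approximate $\Pi=\Pi(\mathcal V,\Phi)$ for one agent, since we can then multiply by $F_k$ and $F_k^T$ and sum. Put $\eta=\eta_L$, $a_s=s(M+2-L)$, and $b_s=a_s+L$. Let $J$ be the number of $s\ge1$ with $b_s\le N$. If $J=0$, take $B=\Pi$ and $K=0$.

*The low-rank part.* Let $\mathcal S_s$ be spanned by $r$ leading eigenvectors of $E_{a_s}E_{b_s}E_{a_s}$ on $\mathcal X_{a_s}$, or let it be all of $\mathcal X_{a_s}$ if that space has smaller dimension. Set

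$$
\mathcal V^\circ=\Bigl(\sum_s\mathcal S_s\Bigr)^\perp,\qquad\Pi^\circ=\Pi(\mathcal V^\circ,\Phi),\qquad K=\Pi-\Pi^\circ.
$$

Then $K\succeq0$ has rank at most $rJ$. The condition $z\perp\mathcal S_s$ involves only $z_{a_s}$, so Proposition 4.7 applies to $\mathcal V^\circ$. We mark its subspaces and projectors with a circle, and claim that

$$
\|E^\circ_{b_s}E^\circ_{a_s}\|\le\eta.\tag{4.7}
$$

Write $a=a_s$ and $b=b_s$, and let $z\in\mathcal X_a^\circ$. The vector $E_az$ lies in $\mathcal X_a\cap\mathcal S_s^\perp$. This subspace is invariant under $E_aE_b$, which has norm at most $\eta^2$ on it. Solve $v-E_aE_bv=E_az$ in this subspace, and put $w=v-E_bv$. Then

$$
E_aw=E_az,\qquad E_bw=0,\qquad\|w\|_\Phi^2=\langle v,E_az\rangle\le\frac{\|E_az\|_\Phi^2}{1-\eta^2}.
$$

Also $w\in\mathcal X_a+\mathcal X_b$ is orthogonal to $\mathcal N_a^-$ and $\mathcal N_b^+$. Let $z'$ be $w$ plus the projection of $z$ onto $\mathcal N_a^-$. Then $z'\in\mathcal N_b^-$ and $z-z'\in\mathcal N_a^+$. So $z'$ equals $z$ up to stage $a$ and vanishes from stage $b$ on, and therefore $z'\in\mathcal V^\circ$. Since $\|z'\|_\Phi^2\le\|z\|_\Phi^2/(1-\eta^2)$, Proposition 4.7 proves (4.7).

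*The banded part.* Removing the open gaps $(a_s,b_s)$ leaves intervals $I_0,\dots,I_J$. Let $Y_s$ be an orthonormal basis of $\sum_{i\in I_s}\mathcal X_i^\circ$. Put $Y=[Y_0,\dots,Y_J]$ and $\Xi=Y^T\Phi Y$. By Proposition 4.7 and (4.7), $\|\Xi_{s,t}\|_2\le\eta^{|s-t|}$. Hence

$$
\|\Xi-I\|_2\le\frac{2\eta}{1-\eta},\qquad\|\Xi^{-1}-I\|_2\le\frac{2\eta}{1-3\eta}\le4\eta.
$$

The orthogonal complement $\mathcal O$ of the range of $Y$ in $\mathcal V^\circ$ consists of the elements supported in the gaps. It splits orthogonally over the gaps, so $\Pi(\mathcal O,\Phi)$ has bandwidth $M$. We have $\Pi^\circ=\Pi(\mathcal O,\Phi)+Y\Xi^{-1}Y^T$, and we define

$$
B=\Pi(\mathcal O,\Phi)+Y\Xi^{-2}Y^T.
$$

Then $(1-4\eta)\Pi^\circ\preceq B\preceq(1+4\eta)\Pi^\circ$, which gives (4.6).

A column in block $s$ of $Y\Xi^{-1}$ is orthogonal to $Y_t$ for $t\ne s$, so it vanishes on those intervals $I_t$. Its restriction to a gap not adjacent to $I_s$ therefore belongs to $\mathcal O$, and it is zero by orthogonality. The support of the column thus has diameter at most $M$, and $B$ has bandwidth $M$.

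*The converse.* Suppose that pairs with $\operatorname{rank}K<rJ$ exist along a sequence $\tau\to0$, where $J,a_s,b_s$ are now those of Proposition 4.9. The pairs are bounded, so a limit pair has the same properties for $W_*$. Let $u$ and $v$ be the same vector of $\mathbb R^r$, placed at stages $a_s$ and $b_s$. From $W_*(u-v)=0$ we get $B(u-v)=0$. Hence $u^TBu=u^TBv=0$ by bandedness, and $Bu=0$. These vectors $u$ span a space of dimension $rJ$ on which $W_*$ is positive definite. By (4.6), so is $K$, a contradiction. ∎

If all $r_k$ vanish, then $K=0$, and a bandwidth of order $\log(1/\varepsilon)$ suffices for every horizon and barrier parameter.

**Algorithm 4.1** (local quasi-Newton step).

1. Each agent solves its barrier subproblem and forms its contributions to $\nabla d$, $B$, and $K$.
2. The coordinator sums the contributions and solves $(B+K)\Delta\lambda=-\nabla d(\lambda,\tau)$.
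3. The new dual variable is $\lambda^+=\lambda+\Delta\lambda$.

**Lemma 4.12.** *Let the costs be quadratic, let $\nabla^2d\succ0$, and let (4.6) hold with $\varepsilon<1$. Put $\nu(\lambda)^2=\nabla d^T(\nabla^2d)^{-1}\nabla d/\tau$. If $\beta=\nu(\lambda)/(1-\varepsilon)<1$, then*

$$
\nu(\lambda^+)\le\frac{\varepsilon\beta}{1-\beta}+\frac{\beta^2}{(1-\beta)^2}.
$$

*Proof.* The function $\phi=d(\cdot,\tau)/\tau$ is self-concordant, since conjugation, affine substitution, and summation preserve this property [13, Chapter 2]. By (4.6), $\Delta\lambda$ has length at most $\beta$ in the norm of $\nabla^2\phi(\lambda)$. Self-concordance then gives, for $0\le t\le1$,

$$
(1-t\beta)^2\nabla^2\phi(\lambda)\preceq\nabla^2\phi(\lambda+t\Delta\lambda)\preceq(1-t\beta)^{-2}\nabla^2\phi(\lambda).
$$

In the dual norm at $\lambda$, the residual $\nabla\phi(\lambda)+\nabla^2\phi(\lambda)\Delta\lambda$ has length at most $\varepsilon\beta$. Integrating the displayed bound shows that $\nabla\phi(\lambda^+)$ differs from this residual by at most $\beta^2/(1-\beta)$. Changing to the dual norm at $\lambda^+$ costs a factor of at most $1/(1-\beta)$. ∎

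## 5. Examples

The following calculations are exact.

**The example of Klintberg and Gros.** In [9, section 5] there are two agents with $z_i=(x_i,u_i)$, cost $\frac12z^Tz$, and constraints

$$
x_i+x_{i+1}+u_{i+1}=0,\qquad x_i\le2,\qquad u_i\le2.
$$

The coupling selects $u_i$. If all interior input bounds in a window $[a,b]$ are active, trajectories satisfy $x_a=\pm(x_b+u_b)$. Hence $r=1$.

Uniform exponential decay fails even for this fixed coupling. Let $N\ge4$ be even, and take $\lambda=(0,-1,-4,\dots,-4,-1)$. The subproblem without barrier has the solution

$$
x=(0,-1,\dots,-1,0),\qquad u=(0,1,2,\dots,2,1).
$$

Indeed, stationarity holds when the bounds on $u_3,\dots,u_{N-1}$ have the multipliers $1,2,1,\dots,2,1$.

The space $\mathcal V_*$ has an orthogonal basis of four vectors. Three are supported on $u_1$, on $(x_1,u_2)$, and on $(x_N,u_N)$. The fourth has the nonzero entries

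$$
x_1=u_2=-\tfrac12,\qquad x_i=(-1)^i\quad(2\le i<N),\qquad x_N=u_N=\tfrac12,
$$

and its squared norm is $N-1$. By Proposition 4.2,

$$
\lim_{\tau\to0}\bigl(\nabla^2d(\lambda,\tau)\bigr)_{2,N}=-\frac1{2(N-1)}.
$$

For $N=30$, this is an entry of size $1/58$ at distance 28 from the diagonal.

**Fully actuated agents.** Let $x_{i+1}=Ax_i+Bu_i$ with $B$ of full row rank, and allow arbitrary polyhedral constraints on the state. Given a trajectory on $[0,2]$, keep $z_0$ and $x_1$, choose $u_1$ so that $x_2=0$, and put $u_2=0$. This respects every active set, so $r=r(2)=0$. The decay is uniformly exponential, even if $A$ is unstable and the active constraints are dependent.

**One constrained output.** In controller form, a controllable single-input system has stage variables $z_i=(\xi_i,\dots,\xi_{i+m})$. Constrain $\sum_j\alpha_j\xi_{i+j}$, whose first and last nonzero coefficients have indices $j_0$ and $j_1$. Then $r=j_1-j_0$, the number of nonzero roots of $\sum_j\alpha_j\zeta^j$.

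To see this, first activate all interior rows of a long window. They form an invertible recurrence of order $j_1-j_0$, so (4.1) gives $r\ge j_1-j_0$. Next, partition the rows at a stage in the middle. The functionals on the two sides share at most $j_1-j_0$ of the variables $\xi_i$, so (4.2) gives the reverse inequality. Thus every value of $r$ from $0$ to $m$ occurs.

## 6. Conclusions and future research directions

In the Frobenius norm per stage, the dual Hessian of (2.1) is numerically banded regardless of conditioning, and (3.4) has the optimal constant. Under Assumption 4.3, the worst case for each agent is determined by its persistent order. The normalized squared error is either exponentially small or asymptotic to $r/(2M)$, and a computation on $m+2$ stages decides which.

The lower bounds choose the coupling matrices adversarially. A prescribed coupling can give faster decay, and its exact rate is not determined here. Constraints involving several rows jointly, such as semidefinite constraints, are a second open case. Their barrier weights are not diagonal, so a partition of the rows no longer controls them.
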